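# A sharp Osgood condition for the convergence of dynamical low-rank approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether the dynamical low-rank approximation of a time-dependent matrix or Hilbert–Schmidt operator, started from the truncated singular value decomposition, converges as the rank increases. The error is bounded, for all ranks and on the whole time interval, in terms of a scale-dependent rotation speed of the data. No gaps or lower bounds for singular values enter. A bounded speed gives quasi-optimality with a constant independent of the rank, and a speed whose majorant satisfies Osgood's condition gives convergence. Both conditions are sharp as conditions on the majorant, even for data with constant singular values. In particular, there is a smooth curve with singular values $1,\frac12,\frac14,\dots$ whose dynamical approximations of all ranks are zero at the final time. The bounds extend to matrix differential equations under a corresponding hypothesis on the exact solution.

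## 1. Introduction

A reduced model is expected to become exact as its size grows. For the dynamical low-rank approximation of Koch and Lubich [10] the size is the rank, and raising the rank is the usual way to check a computation. This paper asks when that practice is justified.

Let $A(t)$, $0\le t\le T$, be a continuously differentiable curve of real matrices. We admit infinite matrices of finite Frobenius norm, so that the rank can tend to infinity. Truncating the singular value decomposition (SVD) gives a matrix $X_r(t)$ with

$$\|X_r(t)-A(t)\|=\min_{\operatorname{rank}Z\le r}\|Z-A(t)\|. \tag{1.1}$$

The dynamical approximation $Y_r(t)$ is the solution of

$$\dot Y=P(Y)\dot A \tag{1.2}$$

with $Y_r(0)=X_r(0)$. Here $P(Y)$ projects orthogonally onto the tangent space at $Y$ of the manifold of matrices of fixed rank. If the solution loses rank, it is continued with the smaller rank.

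Clearly $X_r\to A$. In the third numerical example of [10], where the singular values have no distinguished gap, the error of $Y_r$ was seen to decay with $r$ as fast as that of $X_r$. Is this a general fact? Does $Y_r$ converge at all when the best approximations are smooth and accurate?

We answer these questions in terms of the *rotation speed at scale* $\varepsilon>0$,

$$\nu(t,\varepsilon)=\varepsilon\,\big\|(AA^T+\varepsilon^2I)^{-1/2}\,\dot A\,(A^TA+\varepsilon^2I)^{-1/2}\big\|_2 . \tag{1.3}$$

This is the angular speed of the graph of the linear map $A(t)/\varepsilon$. It involves neither $r$ nor $Y_r$. We call $N:(0,\infty)\to(0,\infty)$ a *gauge* if $N(\varepsilon)$ is nonincreasing and $\varepsilon N(\varepsilon)$ is nondecreasing, and we consider curves with

$$\nu(t,\varepsilon)\le N(\varepsilon)\qquad\text{for } 0\le t\le T,\ \varepsilon>0. \tag{1.4}$$

Every curve satisfies (1.4) with a multiple of $1/\varepsilon$. The results are as follows.

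(a) If $N$ is a constant $\kappa$, then $\|Y_r(t)-A(t)\|\le e^{5\kappa t}\|X_r(t)-A(t)\|$ for all $r$ and $t$, in the Frobenius norm and in the spectral norm.

(b) $Y_r$ converges to $A$ uniformly on $[0,T]$ if $N$ satisfies the Osgood condition

$$\int_0^1\frac{d\varepsilon}{\varepsilon N(\varepsilon)}=\infty . \tag{1.5}$$

(c) For every gauge violating (1.5) there is a $C^\infty$ curve with (1.4) for which $Y_r(T)=0$ for *every* $r$. This curve is injective at all times, and its singular values form a constant geometric sequence. Its best approximations converge exponentially, together with all their time derivatives.

(d) The error bound behind (b) is attained, up to a constant factor in the time scale, by curves with constant singular values. In particular, no unbounded gauge guarantees quasi-optimality uniformly in $r$.

(e) Suppose that the $X_r$ are uniformly analytic near $[0,T]$ and that the singular values vary there by uniformly bounded factors. Then (1.4) holds with a logarithmic gauge, so $Y_r$ converges. By (c), analyticity cannot be replaced by smoothness.

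We compare these statements with earlier work. The quasi-optimality bound in [10, Theorem 5.1] grows exponentially with the inverse of the $r$th singular value. Feppon and Lermusiaux [7] refine it in terms of the gap between the $r$th singular value and the next. Conte and Lubich [4] prove convergence of the related multiconfiguration time-dependent Hartree method under conditions on the approximation error and on the smallest retained singular values.

The result closest to (a) is [10, Theorem 5.5]. It assumes bounds on the derivatives of the factors of a rank-$r$ approximant $X$, and it holds at most up to the time $\min\sigma_r(X)/(16\max\|\dot A-\dot X\|)$. For algebraically decaying singular values this time can tend to zero with increasing $r$.

The analyses of robust integrators [3, 9] avoid small singular values, but they assume that the normal component of the vector field is small. The recent papers [1, 6] point out that this is not guaranteed, and they develop other methods. Here the normal component is estimated by the error itself.

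Two ways of defeating (1.2) are familiar. A discarded singular value can overtake a retained one [10], or a new component can grow out of the kernel of $A(0)$, as in $\operatorname{diag}(t,1,\frac12,\dots)$. Neither occurs in (c), where the whole approximation is lost through the motion of the singular vectors.

Condition (1.5) comes from Osgood's uniqueness theorem [11]. The loss of exponent that we find for a logarithmic gauge is known for log-Lipschitz flows [2, 13]. The idea of repeating one maneuver on infinitely many scales in finite time follows counterexamples for transport equations such as [5].

Section 2 contains the error equation and simple bounds for $\nu$, and section 3 applies them to three examples. Section 4 prepares the main proofs with a bound for the normal component and a construction for $2\times2$ matrices. Statements (a)–(e) are proved as Theorems 5.1–5.5. Section 6 treats stabilization and matrix differential equations.

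*Notation.* A matrix is a Hilbert–Schmidt operator between real separable Hilbert spaces, of finite or infinite dimension. Coefficients such as $L_1,L_2$ need only be bounded. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, $\|\cdot\|_2$ for the spectral norm, and $|\cdot|$ for the norm of a vector. Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$ and padded with zeros. We set $\log_+=\max(\log,0)$.

## 2. The error equation and the rotation speed

### 2.1. Solutions and their error

For $Y$ of finite rank, let $P_U^\perp$ and $P_V^\perp$ be the orthogonal projections onto $\ker Y^T$ and $\ker Y$. The tangent space projection is [10, Lemma 4.1]

$$P(Y)B=B-P^\perp(Y)B,\qquad P^\perp(Y)B=P_U^\perp BP_V^\perp , \tag{2.1}$$

also in infinite dimensions. It depends smoothly on $Y$ as long as the rank is fixed, so (1.2) has unique local solutions.

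Since $\|\dot Y\|\le\|\dot A\|$, a solution that cannot be continued has a limit, which must have lower rank. We restart from this limit on the manifold of that rank. After finitely many restarts we have a Lipschitz curve on all of $[0,T]$, and this is what we mean by a solution. Except at finitely many times, its error $R=A-Y$ satisfies

$$\dot R=P^\perp(Y)\dot A. \tag{2.2}$$

We also note that

$$P^\perp(Y)(L_1Y+YL_2)=0\qquad\text{for all }L_1,L_2. \tag{2.3}$$

This identity underlies the exactness result in [10, section 6.5], which suggested the present approach.

### 2.2. Bounds for the rotation speed

Let $\nu(A,B,\varepsilon)$ denote the right-hand side of (1.3) with $B$ in place of $\dot A$. It is the least number $\nu$ such that

$$|x^TBy|\le\frac{\nu}{\varepsilon}\,\big(|A^Tx|^2+\varepsilon^2|x|^2\big)^{1/2}\big(|Ay|^2+\varepsilon^2|y|^2\big)^{1/2}\qquad\text{for all }x,y. \tag{2.4}$$

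**Proposition 2.1.**

(i) *If $B=L_1A+AL_2+E$, then $\nu(A,B,\varepsilon)\le\|L_1\|_2+\|L_2\|_2+\|E\|_2/\varepsilon$.*

(ii) *Let $A$ and $B$ be symmetric, with $A\ge0$ and $\pm B\le aA+b\varepsilon I$ for some $a,b\ge0$. Then $\nu(A,B,\varepsilon)\le a/2+b$.*

(iii) *The singular values of $A(t)$ satisfy $|\dot\sigma_j|\le2\sigma_j\,\nu(t,\sigma_j)$ at almost every $t$ with $\sigma_j(t)>0$.*

*Proof.* Part (i) follows from (2.4) and

$$|x^TBy|\le\|L_1\|_2\,|x|\,|Ay|+\|L_2\|_2\,|A^Tx|\,|y|+\|E\|_2\,|x|\,|y|.$$

For (ii), multiply the assumed inequalities on both sides by $(A^2+\varepsilon^2I)^{-1/2}$. Then use $\varepsilon(as+b\varepsilon)/(s^2+\varepsilon^2)\le a/2+b$ for $s\ge0$.

For (iii), note that $\sigma_j$ is Lipschitz in $t$. Where it is positive and differentiable, we have $\dot\sigma_j=u^T\dot Av$ for some pair of unit singular vectors belonging to $\sigma_j$. This is first-order perturbation theory [8] for an isolated eigenvalue of the symmetric block matrix with off-diagonal blocks $A$ and $A^T$. Now apply (2.4) with $\varepsilon=\sigma_j$. ∎

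## 3. Examples

The following examples show that (1.4) can be checked without knowing the singular values or vectors.

*First example.* Let $A(t)=e^tQ_1(t)DQ_2(t)^T$ with $\dot Q_i=\Omega_iQ_i$ and skew-symmetric $\Omega_i$, as in the third experiment of [10]. Then

$$\dot A=(I+\Omega_1)A+A\Omega_2^T,$$

so $\nu\le1+\|\Omega_1\|_2+\|\Omega_2\|_2$ for any $D$. Theorem 5.1 therefore proves the behavior observed in that experiment, with a constant independent of the rank and the dimension.

Bounded speed does not exclude crossings. The curve $\operatorname{diag}(e^{-t},e^t)$ has $\nu\le\frac12$.

*Second example.* Let $A(t)$ be the inverse of $-\operatorname{div}(a(t,x)\nabla)$ with Dirichlet conditions on a bounded domain of dimension at most three. Assume $a\in C^1([0,T];L^\infty)$, $a\ge a_0>0$, and $|\dot a|\le\kappa a$. With $u=Af$ we have

$$|f^T\dot Af|=\Big|\int\dot a\,|\nabla u|^2\Big|\le\kappa\, f^TAf .$$

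Hence $\nu\le\kappa/2$ by Proposition 2.1(ii). The singular values decay only algebraically and may cross, and no smoothness in $x$ is needed.

*Third example.* Let $A(t)$ be the integral operator with the Gaussian kernel

$$(4\pi\theta)^{-d/2}\exp\big(-|x-y|^2/(4\theta)\big)$$

on a bounded domain in $\mathbb R^d$, where $\theta(t)>0$ and $|\dot\theta|\le\kappa\theta$. It is a compression of the Fourier multiplier $m=e^{-\theta|\xi|^2}$, and

$$|\dot m|\le\kappa\, m\log(1/m)\le\kappa\big(m\log_+(1/\varepsilon)+\varepsilon\big).$$

Compression preserves inequalities between symmetric operators. Proposition 2.1(ii) thus gives (1.4) with

$$N(\varepsilon)=\kappa\big(1+\log_+(1/\varepsilon)\big). \tag{3.1}$$

This gauge satisfies (1.5). A gauge that grows like any higher power of the logarithm does not.

## 4. The normal component and an exchange of singular components

The first lemma is the source of the upper bounds.

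**Lemma 4.1.** *Let $Y$ have finite rank and let $R=A-Y$. For every matrix $B$, every $k\ge1$, and every $\varepsilon>0$ with $\varepsilon\ge\sigma_k(R)$,*

$$\sigma_{2k-1}\big(P^\perp(Y)B\big)\le2\varepsilon\,\nu(A,B,\varepsilon). \tag{4.1}$$

*If $\nu(A,B,\varepsilon)\le\kappa$ for all $\varepsilon$, then*

$$\|P^\perp(Y)B\|_2\le2\kappa\|R\|_2,\qquad\|P^\perp(Y)B\|\le\sqrt8\,\kappa\|R\|. \tag{4.2}$$

*Proof.* Let $\mathcal X$ consist of the vectors in $\ker Y^T$ that are orthogonal to the first $k-1$ left singular vectors of $R$. Define $\mathcal Y\subset\ker Y$ in the same way with the right singular vectors. For unit vectors $x\in\mathcal X$ and $y\in\mathcal Y$,

$$|A^Tx|=|R^Tx|\le\varepsilon,\qquad|Ay|=|Ry|\le\varepsilon .$$

By (2.4), the orthogonal projections onto these spaces satisfy $\|P_{\mathcal X}BP_{\mathcal Y}\|_2\le2\varepsilon\,\nu(A,B,\varepsilon)$. The difference

$$P^\perp(Y)B-P_{\mathcal X}BP_{\mathcal Y}=(P_U^\perp-P_{\mathcal X})BP_V^\perp+P_{\mathcal X}B(P_V^\perp-P_{\mathcal Y})$$

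has rank at most $2k-2$, which proves (4.1).

If $\nu\le\kappa$, let $\varepsilon$ decrease to $\sigma_k(R)$. The singular values of $P^\perp(Y)B$ with indices $2k-1$ and $2k$ are then at most $2\kappa\sigma_k(R)$, and (4.2) follows. ∎

The second lemma is the source of the lower bounds. It moves a rank-one approximation from the dominant singular component to the other one, while the singular values stay fixed.

**Lemma 4.2.** *There is a curve*

$$\Gamma(\tau)=Q_1(\tau)\operatorname{diag}(1,\tfrac12)\,Q_2(\tau)^T,\qquad0\le\tau\le1,$$

*with $C^\infty$ plane rotations $Q_i$ equal to $I$ near both endpoints, that has the following property. The solution of $Y'=P(Y)\Gamma'$ with $Y(0)=\operatorname{diag}(1,0)$ has rank one throughout, and $Y(1)=\operatorname{diag}(0,\frac12)$.*

*Proof.* (a) Identify $\mathbb R^2$ with $\mathbb C$, and represent the real linear map $z\mapsto\frac12(m_1z+m_2\bar z)$ by the pair $(m_1,m_2)$. Its singular values are $\frac12\big||m_1|\pm|m_2|\big|$, and its squared Frobenius norm is $\frac12(|m_1|^2+|m_2|^2)$. The matrix $\operatorname{diag}(x,y)$ corresponds to $(x+y,x-y)$. We write

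$$\Gamma=(a_1e^{i\theta_1},a_2e^{i\theta_2}),\quad a_1=\tfrac32,\ a_2=\tfrac12,\qquad Y=(se^{i\varphi_1},se^{i\varphi_2}),\quad s>0.$$

Then $Q_1$ and $Q_2$ are the rotations by $(\theta_2+\theta_1)/2$ and $(\theta_2-\theta_1)/2$.

The tangent space at $Y$ is spanned by the orthogonal vectors $(e^{i\varphi_1},e^{i\varphi_2})$, $(ie^{i\varphi_1},0)$, and $(0,ie^{i\varphi_2})$. Testing $Y'-\Gamma'$ against them gives, for $p_k=\theta_k-\varphi_k$ modulo $2\pi$,

$$s'=-\tfrac12\big(a_1\theta_1'\sin p_1+a_2\theta_2'\sin p_2\big),\qquad p_k'=\Big(1-\frac{a_k\cos p_k}{s}\Big)\theta_k'. \tag{4.3}$$

We must steer the state $(s,p_1,p_2)$ from $(1,0,0)$ to $(\frac12,0,\pi)$ by a path $(\theta_1,\theta_2)$ that begins and ends at $(0,0)$.

(b) A *move of type $k$* varies $\theta_k$ alone, in either direction. Every move can be undone by reversing it. By (4.3), a move of type $k$ leaves the other angle $p_{3-k}$ unchanged and conserves

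$$H_k=2s^3-3a_ks^2\cos p_k .$$

We need two kinds of level curves in the $(s,p_k)$ plane.

Let $H>0$. The function $2s-H/s^2$ increases from $-\infty$ to $\infty$, so the level $H_k=H$ contains exactly one $s=s(p_k,H)$ for each $p_k$. On this level,

$$\frac{dp_k}{d\theta_k}=\frac{1+H/s^3}{3}>0 .$$

The level is therefore one periodic orbit, and a full circuit changes $\theta_k$ by

$$\Theta_k(H)=\int_0^{2\pi}\frac{3\,dp}{1+H/s(p,H)^3}.$$

This function is real analytic for $H>0$. As $H\to\infty$ we have $H/s^3=2-3a_k\cos p/s\to2$, so $\Theta_k\to2\pi$. As $H\to0$, the quotient $H/s^3$ tends to $0$ where $\cos p>0$ and to $\infty$ where $\cos p<0$, so $\Theta_k\to3\pi$. Hence $\Theta_k$ is not constant on any interval.

Next let $k=1$ and $0<s<\frac32$. Let $\iota(s)\in(\frac32,\frac94)$ be the other positive point at which $g(x)=2x^3-\frac92x^2$ takes the value $g(s)$. The function $\iota$ is continuous and strictly decreasing. The level $H_1=g(s)$ is the closed curve

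$$\cos p_1=\frac{2x^3-g(s)}{\frac92x^2},\qquad s\le x\le\iota(s).$$

It avoids the only equilibrium $(\frac32,0)$. A move of type 1 thus connects $(s,0,p_2)$ with $(\iota(s),0,p_2)$.

(c) We first reach the target state without regard to the final values of $\theta_1$ and $\theta_2$. The initial state has $H_2=\frac12$. Moves of type 2 lead from it to the states $(s_0(p),0,p)$, $0\le p\le\pi$, where $s_0$ decreases continuously from $1$ to the positive root of $2s^3+\frac32s^2=\frac12$. In particular, $s_0(\pi)<\frac12$.

A move of type 1 then leads to $(\iota(s_0(p)),0,p)$, where $H_2$ has the value

$$h(p)=2\,\iota(s_0(p))^3-\tfrac32\,\iota(s_0(p))^2\cos p .$$

The target is connected by a move of type 1 with $(\iota(\frac12),0,\pi)$, where $H_2$ has the value

$$h_*=2\,\iota(\tfrac12)^3+\tfrac32\,\iota(\tfrac12)^2 .$$

Since $\iota(1)<\iota(\frac12)<\iota(s_0(\pi))$, we have $h(0)<h_*<h(\pi)$. Choose $p$ with $h(p)=h_*$. The two states then lie on the same positive level of $H_2$, and a move of type 2 connects them.

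(d) It remains to close the path. By (c), every level $H_2=h$ with $h\in[h_*,h(\pi)]$ can be reached with $p_1=0$.

From $g(2)=-2<-\frac78=g(\frac12)$ we get $\iota(\frac12)>2$, and hence $h_*>22$. The state $(s,0,0)$ on such a level satisfies $2s^3-\frac32s^2>22$. This implies $s>\frac94$, so $H_1>0$ at that state. Thus, for both $k=1$ and $k=2$, a nondegenerate interval of positive levels of $H_k$ can be reached.

Go from the initial state to one of these levels, run around it once in either direction, and retrace the way back. This restores the state, changes $\theta_k$ by $\pm\Theta_k(H)$, and leaves $\theta_{3-k}$ unchanged. The available values $\Theta_k(H)$ fill a nondegenerate interval, which generates the additive group $\mathbb R$. Finitely many such detours therefore cancel the total changes of $\theta_1$ and $\theta_2$ in (c).

Finally, (4.3) is invariant under reparametrization. We run the finitely many moves one after another, each with a smooth time function that is constant near its endpoints. ∎

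## 5. Approximation properties

We give two upper bounds, show that they are sharp, and then relate them to the regularity of the best approximations.

### 5.1. Global quasi-optimality

**Theorem 5.1.** *Suppose that $\nu(t,\varepsilon)\le\kappa$ for all $t$ and $\varepsilon$. Every solution of (1.2), of any rank, satisfies*

$$\|Y(t)-A(t)\|\le e^{3\kappa t}\,\|Y(0)-A(0)\|,\qquad0\le t\le T.$$

*For the initial value $X_r(0)$,*

$$\|Y_r(t)-A(t)\|\le e^{5\kappa t}\,\|X_r(t)-A(t)\|,\qquad0\le t\le T.$$

*Both bounds also hold in the spectral norm.*

*Proof.* By (2.2) and (4.2), $\|\dot R\|\le3\kappa\|R\|$ in either norm. Gronwall's inequality gives the first bound.

By Proposition 2.1(iii), $|\dot\sigma_j|\le2\kappa\sigma_j$ almost everywhere. This includes the zeros of $\sigma_j$, at almost all of which $\dot\sigma_j=0$. Hence $\sigma_j(0)\le e^{2\kappa t}\sigma_j(t)$ for all $j$, and so

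$$\|X_r(0)-A(0)\|\le e^{2\kappa t}\|X_r(t)-A(t)\|$$

in either norm. ∎

### 5.2. Convergence under the Osgood condition

For a general gauge, the error obeys the same differential inequality as the singular values of $A$ in Proposition 2.1(iii).

**Theorem 5.2.** *Let (1.4) hold with a gauge $N$. For every solution of (1.2), the error $d(t)=\|Y(t)-A(t)\|_2$ satisfies*

$$\int_{d(0)}^{d(t)}\frac{d\varepsilon}{\varepsilon N(\varepsilon)}\le2t,\qquad0\le t\le T. \tag{5.1}$$

*If $N$ satisfies (1.5), then*

$$\max_{0\le t\le T}\|Y_r(t)-A(t)\|\to0\qquad\text{as }r\to\infty .$$

*For the logarithmic gauge (3.1), and whenever the right-hand side is less than 1,*

$$\|Y_r(t)-A(t)\|_2\le3\,\sigma_{r+1}(A(0))^{\exp(-2\kappa t)}. \tag{5.2}$$

*Proof.* For $\eta>0$ let

$$u(t)=d(0)+\eta+\int_0^t\|\dot R(s)\|_2\,ds .$$

Then $u>0$ and $u\ge d$. Lemma 4.1 with $k=1$ and $\varepsilon=u(t)$ gives $\dot u\le2uN(u)$ almost everywhere. We divide by $uN(u)$, integrate, and let $\eta\to0$. This yields (5.1).

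For the gauge (3.1) and $0<d(0)<1$, (5.1) implies

$$1+\log_+\frac1{d(t)}\ge e^{-2\kappa t}\Big(1+\log\frac1{d(0)}\Big),$$

and (5.2) follows. If $d(0)=0$, then (5.1) gives $d(t)=0$.

Now assume (1.5), and let $R_r=A-Y_r$. Since $\|R_r(0)\|\to0$, (5.1) shows that $\max_t\|R_r(t)\|_2\le\varepsilon_r$ for some positive numbers $\varepsilon_r\to0$. The nondecreasing function $\varepsilon N(\varepsilon)$ tends to zero with $\varepsilon$, because otherwise the integral in (1.5) would be finite. By (2.1), (2.2), and Lemma 4.1,

$$\sigma_j(\dot R_r(t))\le\min\big\{\sigma_j(\dot A(t)),\,2\varepsilon_rN(\varepsilon_r)\big\}.$$

Dominated convergence, first in $j$ and then in $t$, gives $\int_0^T\|\dot R_r\|\,dt\to0$. This proves convergence in the Frobenius norm. ∎

### 5.3. Loss of the approximation at every rank

**Theorem 5.3.** *Let $N$ be a gauge that violates (1.5), and let $T>0$. There are $c>0$ and a $C^\infty$ curve of injective tridiagonal matrices $A(t)$ on $\ell^2$, $0\le t\le T$, with the following properties.*

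(i) *The singular values of $A(t)$ are $c,c/2,c/4,\dots$ for all $t$, and $A(T)=A(0)$.*

(ii) *The bound (1.4) holds.*

(iii) *The best approximations are smooth, and for all $r\ge1$ and $k\ge0$,*

$$\max_{0\le t\le T}\Big\|\frac{d^k}{dt^k}\big(A-X_r\big)\Big\|\le C_k\,r^{2k}\,2^{-r}.$$

(iv) *For every $r\ge1$, the approximation $Y_r(t)$ has rank $r$ for $t<T$, and $Y_r(T)=0$.*

*Proof.* (a) Let $\Gamma$ be the curve of Lemma 4.2, and let $K=\max\|\Gamma'\|_2$. Since $N$ is nonincreasing,

$$\sum_{j\ge0}\frac1{N(c2^{-j})}\le\frac1{\log2}\int_0^{2c}\frac{d\varepsilon}{\varepsilon N(\varepsilon)},$$

and the right-hand side tends to zero with $c$. We can therefore choose $c>0$ and $b>0$ so that the numbers

$$h_n=\frac K{N(c2^{-|n|})}+\frac b{1+n^2},\qquad n\in\mathbb Z, \tag{5.3}$$

have the sum $T$. Divide $(0,T)$ into consecutive intervals $I_n=[t_n,t_{n+1}]$ of length $h_n$. They accumulate at $0$ as $n\to-\infty$ and at $T$ as $n\to\infty$.

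Number the coordinates by $j=0,1,2,\dots$, and let $\Sigma=\operatorname{diag}(c2^{-j})$. Set $A(0)=A(T)=\Sigma$. For $t\in I_n$, obtain $A(t)$ from $\Sigma$ by replacing the diagonal blocks with coordinates

$$(j,j+1),\qquad j=|n|,\ |n|+2,\ |n|+4,\dots, \tag{5.4}$$

by $c2^{-j}\,\Gamma((t-t_n)/h_n)$. Then $A(t)=\Sigma$ near each $t_n$. The matrices $A(t)$ are injective and tridiagonal, and (i) holds.

(b) On $I_n$, the $k$th derivative of $A-\Sigma$ has norm at most $C_k(1+n^2)^k2^{-|n|}$. This tends to zero as $n\to\pm\infty$, so $A$ is $C^\infty$ on the closed interval.

The truncation $X_r$ splits at most one block, which has the coordinates $(r-1,r)$. Both singular components of $\Gamma$ are smooth and are constant near the endpoints. Hence the $k$th derivative of $A-X_r$, for $k\ge1$, has norm at most

$$C_k(1+n^2)^k\,2^{-\max(|n|,r)}\qquad\text{on }I_n .$$

Taking the supremum over $n$ gives (iii), the case $k=0$ being clear.

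(c) The rotation speed of a block diagonal curve is the supremum of the speeds of its blocks. Let $t\in I_n$ and $\rho=c2^{-|n|}$. A moving block has singular values $\sigma$ and $\sigma/2$ with $\sigma\le\rho$. Its speed is at most

$$\frac K{h_n}\cdot\frac{\varepsilon\sigma}{\sigma^2/4+\varepsilon^2}\le N(\rho)\min\Big(1,\frac\rho\varepsilon\Big)\le N(\varepsilon).$$

The last step uses the monotonicity of $N$ for $\varepsilon\le\rho$ and that of $\varepsilon N(\varepsilon)$ for $\varepsilon\ge\rho$. This proves (ii).

(d) Fix $r$. We claim that $Y_r(t_n)$ is the diagonal matrix that agrees with $\Sigma$ in the $r$ positions

$$j_i(n)=\begin{cases}i,&n\le-i,\\ 2i+n,&n\ge-i,\end{cases}\qquad i=0,\dots,r-1, \tag{5.5}$$

and is zero elsewhere.

Up to the time $t_{1-r}$, only coordinates $j\ge r$ move. There $\dot A$ is normal at $X_r(0)$, so $Y_r(t)=X_r(0)$. This is the claim for $n\le1-r$.

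Suppose that the claim holds at $t_n$. The positions with $i<-n$ are less than $|n|$ and lie outside the moving blocks. Each position with $i\ge-n$ is at least $|n|$ and has the parity of $n$. It is therefore the first coordinate of one of the blocks (5.4), and the second coordinate of that block is unoccupied.

By (2.1), equation (1.2) decouples when $Y$ and $\dot A$ have the same block diagonal form. Entries outside the moving blocks stay constant, and zero blocks of $Y$ stay zero. Each occupied moving block follows the rescaled solution of Lemma 4.2. It keeps rank one and passes from $\operatorname{diag}(c2^{-j},0)$ to $\operatorname{diag}(0,c2^{-j-1})$.

The resulting curve has rank $r$, and by uniqueness it equals $Y_r$ on $I_n$. Every position with $i\ge-n$ has advanced by one, which is the claim at $t_{n+1}$.

For $n\ge0$, (5.5) gives $\|Y_r(t_n)\|_2=c2^{-n}$. Since $Y_r$ is continuous, $Y_r(T)=0$. ∎

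The effect is also present for finite matrices. Given $r$ and $m\ge1$, keep the first $2r+m-1$ coordinates, omit the blocks that do not fit, and freeze the curve at $t_m$. The bounds in (ii) and (iii) remain valid with constants independent of $r$ and $m$, while

$$\|Y_r(T)\|_2=2^{-m}\|A(T)\|_2 .$$

### 5.4. Sharpness of the error growth

**Theorem 5.4.** *There is an absolute constant $c_0>0$ with the following property. For every gauge $N$ and every $r\ge1$, there are times $0<\tau_1<\dots<\tau_r$ and a smooth curve on $[0,\tau_r]$ that satisfies (1.4) and has the constant singular values $1,\frac12,\frac14,\dots$, such that $d(t)=\|Y_r(t)-A(t)\|_2$ satisfies*

$$d(\tau_k)=2^kd(0),\qquad\int_{d(0)}^{d(\tau_k)}\frac{d\varepsilon}{\varepsilon N(\varepsilon)}\ge c_0\tau_k,\qquad k=1,\dots,r.$$

*If $N$ is unbounded, then for every $T>0$ the ratio of the errors of $Y_r$ and $X_r$, in either norm, is unbounded over all $r$, all $t\le T$, and all curves with (1.4).*

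*Proof.* Use the construction of Theorem 5.3 with $c=1$ and $b=0$. Keep only the intervals $I_{1-r},\dots,I_0$, and start at time zero. The first $k$ of them end at

$$\tau_k=K\sum_{j=r-k}^{r-1}\frac1{N(2^{-j})}.$$

By (5.5), the first unoccupied position at this time is $r-k$. Hence $d(\tau_k)=2^{k-r}=2^kd(0)$. Since $\varepsilon N(\varepsilon)$ is nondecreasing,

$$\int_{2^{-j-1}}^{2^{-j}}\frac{d\varepsilon}{\varepsilon N(\varepsilon)}\ge\frac1{2N(2^{-j})},$$

so we may take $c_0=1/(2K)$.

If $N$ is unbounded, then $\tau_k\to0$ as $r\to\infty$ for each fixed $k$. The best-approximation error is at most $2^{1-r}$ in either norm, so the ratio at time $\tau_k$ is at least $2^{k-1}$. The curve can be restricted to $[0,T]$, or extended as a constant. ∎

### 5.5. Analytic best approximations

Theorem 5.3 shows that uniformly smooth best approximations do not ensure convergence, even with constant singular values. In the analytic class they do.

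**Theorem 5.5.** *Let $A(t)$ be defined on $(-\varrho,T+\varrho)$ with $\varrho>0$. Suppose that on this interval*

$$s_j/b\le\sigma_j(A(t))\le s_j\qquad\text{for all }j,$$

*with $b\ge1$ and a fixed nonincreasing sequence $s_j$. Suppose that $A$ and the truncations $X_r$ of an SVD of $A$ extend holomorphically to the complex $\varrho$-neighborhood of $[0,T]$, with spectral norms bounded there by a constant $M$ independent of $r$. Then (1.4) holds with a gauge of the form (3.1). In particular, $Y_r\to A$ uniformly on $[0,T]$, and (5.2) holds.*

*Proof.* (a) Let $f$ be holomorphic in the disk $|z-t|<\varrho$. Suppose that $|f|\le m$ on the real diameter and $|f|\le me^\Lambda$ in the disk, where $\Lambda\ge2$.

In either half-disk, the harmonic measure of the semicircle at a point with $|z-t|=\varrho/\Lambda$ is at most $\frac4\pi\arctan(1/\Lambda)\le2/\Lambda$. The two-constants theorem [12] gives $|f|\le e^2m$ at these points. By Cauchy's estimate,

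$$|f'(t)|\le e^2m\Lambda/\varrho. \tag{5.6}$$

The same bound holds for matrix functions in the spectral norm, as is seen by testing with unit vectors.

(b) Since $\nu\le\|\dot A\|_2/\varepsilon$, it suffices to consider $\varepsilon\le\frac12$. Let $J$ be the number of indices with $s_j>\varepsilon$. Because $\sum s_j^2\le b^2\|A(0)\|^2$, we have $J\le C\varepsilon^{-2}$. Here and below, $C$ does not depend on $t$ or $\varepsilon$.

Put $Z_j=X_j-X_{j-1}=\sigma_ju_jv_j^T$, with $X_0=0$. For signs $\xi_j=\pm1$, let

$$W_\xi=\sum_{j\le J}\xi_jZ_j/s_j,\qquad E=A-X_J .$$

On the real interval we have $\|W_\xi\|_2\le1$ and $\|E\|_2\le\varepsilon$. On the complex neighborhood we have $\|W_\xi\|_2\le C\varepsilon^{-3}$ and $\|E\|_2\le2M$. By (5.6), on $[0,T]$,

$$\|\dot W_\xi\|_2\le C\log(1/\varepsilon),\qquad\|\dot E\|_2\le C\varepsilon\log(1/\varepsilon).$$

(c) The pseudoinverse $W_\xi^+=\sum_{j\le J}\xi_js_jZ_j^+$ has spectral norm at most $b$. Averaging $\dot W_\xi W_\xi^+$ and $W_\xi^+\dot W_\xi$ over all choices of signs gives

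$$L_1=\sum_{j\le J}\dot Z_jZ_j^+,\qquad L_2=\sum_{j\le J}Z_j^+\dot Z_j .$$

Both therefore have spectral norm at most $C\log(1/\varepsilon)$. So does

$$L_3=\sum_{j\le J}(u_j^TL_1u_j)\,u_ju_j^T .$$

Each $Z_j$ with $j\le J$ has constant rank one, so $\dot Z_j=P(Z_j)\dot Z_j$. Written out, this is

$$\dot Z_j=\dot Z_jv_jv_j^T+u_ju_j^T\dot Z_j-(u_j^T\dot Z_jv_j)\,u_jv_j^T .$$

We sum over $j\le J$ and use $Z_j^+A=v_jv_j^T$ and $AZ_j^+=u_ju_j^T$. The result is

$$\dot A=(L_1-L_3)A+AL_2+\dot E .$$

Proposition 2.1(i) now gives $\nu(t,\varepsilon)\le C\log(1/\varepsilon)$. ∎

## 6. Extensions

### 6.1. Stabilization

In [10, section 6.2], equation (1.2) is modified to

$$\dot Y=P(Y)\big(\dot A+\alpha(A-Y)\big),\qquad\alpha>0. \tag{6.1}$$

A fixed $\alpha$ does not ensure convergence. Indeed, if $Y$ solves (1.2) for $A$, then $e^{-\alpha t}Y$ solves (6.1) for $e^{-\alpha t}A$, and we may take $A$ from Theorem 5.3. A large $\alpha$, however, suppresses the effect of rotating singular vectors.

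**Theorem 6.1.** *Suppose that at every time*

$$\dot A=\Omega_1A+A\Omega_2+LA+E,$$

*with skew-symmetric $\Omega_i$ and with $\|\Omega_i\|_2\le w$, $\|L\|_2\le\kappa$, and $\|E\|\le\delta$. Then every solution of (6.1), of any rank, satisfies*

$$\|Y(t)-A(t)\|\le e^{(\kappa+w^2/\alpha)t}\big(\|Y(0)-A(0)\|+\delta t\big).$$

*Proof.* Let $R_\parallel=P(Y)R$ and $R_\perp=P^\perp(Y)R$. By (2.3),

$$\dot R=-\alpha R_\parallel+P^\perp(Y)(\Omega_1R+R\Omega_2+LR+E).$$

Skew-symmetry gives $\langle R_\perp,\Omega_1R_\perp+R_\perp\Omega_2\rangle=0$. Therefore

$$\begin{aligned}\langle R,\dot R\rangle&\le-\alpha\|R_\parallel\|^2+2w\|R_\perp\|\,\|R_\parallel\|+\kappa\|R\|^2+\delta\|R\|\\&\le(\kappa+w^2/\alpha)\|R\|^2+\delta\|R\| ,\end{aligned}$$

and Gronwall's inequality completes the proof. ∎

The curve of Theorem 5.3 has such a decomposition for every $\delta>0$, with $\kappa=0$ and some finite $w$. On all but finitely many intervals $I_n$ we take $E=\dot A$, and on the others we use the generators of the rotations. For that curve, convergence is thus restored by any choice $\alpha=\alpha_r\to\infty$.

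### 6.2. Matrix differential equations

For finite matrices, consider

$$\dot A=F(t,A)=L_1A+AL_2+G(t,A),\qquad\dot Y=P(Y)F(t,Y), \tag{6.2}$$

where $L_i+L_i^T\le0$ and $G$ is continuous. The following bounds do not depend on the dimension, the rank, or the norms of $L_1$ and $L_2$.

**Theorem 6.2.** *Suppose that the exact solution satisfies*

$$\nu\big(A(t),G(t,A(t)),\varepsilon\big)\le N(\varepsilon)\qquad\text{for }0\le t\le T,\ \varepsilon>0,$$

*with a gauge $N$.*

(i) *If $G(t,\cdot)$ has the Lipschitz constant $\lambda$ in the spectral norm, then (5.1) holds with $N+\lambda$ in place of $N$.*

(ii) *If $N\equiv\kappa$ and $G(t,\cdot)$ has the Lipschitz constant $\lambda$ in the Frobenius norm, then*

$$\|Y(t)-A(t)\|\le e^{(\lambda+3\kappa)t}\,\|Y(0)-A(0)\| .$$

*Proof.* By (2.3),

$$\dot R=L_1R+RL_2+P(Y)\big(G(t,A)-G(t,Y)\big)+P^\perp(Y)G(t,A).$$

The map $R\mapsto e^{tL_1}Re^{tL_2}$ increases neither norm. By variation of constants, the norm of $R(t)$ is at most that of $R(0)$ plus the integral of the norms of the last two terms.

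The projection $P(Y)$ has norm at most 2 with respect to the spectral norm, and at most 1 with respect to the Frobenius norm. The last term is bounded by Lemma 4.1. In case (i), the argument for Theorem 5.2 now gives $\dot u\le2u(\lambda+N(u))$. In case (ii), Gronwall's inequality applies. ∎

Note that $N+\lambda$ satisfies (1.5) whenever $N$ does.

### 6.3. Two classes of linear equations

For the following equations, the hypothesis of Theorem 6.2(ii) can be derived from the coefficients and the initial value.

*Generalized Lyapunov equations.* Let $L_1=L_2^T=L$ and $G(A)=\sum_jB_jAB_j^T+Q$. Suppose that there are a positive definite $D$ and constants $b\ge1$ and $\beta>0$ such that

$$D\le A(0)\le bD,\qquad\pm(LD+DL^T)\le\beta D,\qquad\sum_jB_jDB_j^T\le\beta D,\qquad0\le Q\le\beta D .$$

The flow preserves the order of symmetric matrices. Comparison with a subsolution and a supersolution gives

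$$e^{-\beta t}D\le A(t)\le be^{3\beta t}D .$$

Hence $0\le G(A)\le2\beta be^{4\beta t}A$. By Proposition 2.1(ii), Theorem 6.2(ii) applies on every interval $[0,T]$, with $\kappa=\beta be^{4\beta T}$ and $\lambda=\sum_j\|B_j\|_2^2$.

The conditions on $L$ and on the finitely many $B_j$ hold uniformly in the dimension when these matrices have bounded norms and bandwidths and $D$ is $\operatorname{diag}(j^{-s})$ or $\operatorname{diag}(q^j)$.

*General linear couplings.* Let $L_1$ and $L_2$ be skew-symmetric, and let $G(A)=\sum_jB_jAC_j$. This form includes the Hadamard products with low-rank matrices considered in [10, section 6.5]. Suppose that $A(0)=W_0D$ is square, where $D$ is invertible and commutes with $L_2$, and the singular values of $W_0$ lie in $[1/b,1]$. Put

$$\widetilde C_j=DC_jD^{-1},\qquad\gamma=\sum_j\|B_j\|_2\|\widetilde C_j\|_2 .$$

Then $A=WD$, where $\dot W=L_1W+WL_2+\sum_jB_jW\widetilde C_j$. Variation of constants gives

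$$\|W(t)-e^{tL_1}W_0e^{tL_2}\|_2\le e^{\gamma t}-1 .$$

As long as $e^{\gamma t}-1\le1/(2b)$, we have $\|W\|_2\le\frac32$ and $\|W^{-1}\|_2\le2b$. Since

$$G(A)=\Big(\sum_jB_jW\widetilde C_jW^{-1}\Big)A,$$

Theorem 6.2(ii) applies on that interval, with $\kappa=3b\gamma$ and $\lambda=\sum_j\|B_j\|_2\|C_j\|_2$. The length of the interval does not depend on the rank.

## 7. Conclusions and outlook

Whether dynamical low-rank approximation improves with the rank depends on how fast the data move at small scales. A bounded rotation speed gives the quasi-optimal behavior observed in [10], for every rank and on the whole time interval. The speed may grow at small scales up to the Osgood threshold without destroying convergence. Beyond that threshold, errors can travel from arbitrarily small singular values to the largest one in finite time. Smooth and exponentially accurate best approximations do not prevent this, and neither does the absence of crossings.

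The sharpness results concern the classes (1.4), and an individual curve may be approximated well although no gauge for it satisfies (1.5). The example of Theorem 5.3 relies on an exact block structure, and we do not claim that it persists under perturbations. We leave open whether analyticity of $A$ alone suffices when the singular values are constant. We also leave open what the corresponding rotation speed is for the tensor formats of quantum dynamics.
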